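# On the variance removed by stratified sampling in convex and concave games with a priori unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Owen value of a player can be estimated by stratifying the compatible coalitions by their cardinalities. With equally many draws in every stratum, this is known to be no worse than simple random sampling of the same number of marginal contributions. We ask whether an improvement is guaranteed. We prove that, in every convex or concave TU-game and for any number of players, this design removes at least one quarter of the variance for the Owen value and at least one third for the Shapley value. Neither constant can be increased. Nor can they be increased by other game-independent strata, sampled in proportion to their probabilities, if the number of strata is subexponential in the number of unions. For stratification by cardinalities, no positive constant exists for the Banzhaf–Owen value or for weighted majority games. The main tool is a sharp correlation inequality for monotone functions of independent Pólya urns.

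**Keywords** Games with a priori unions · Owen value · Convex games · Stratified sampling · Correlation inequalities

## 1 Introduction

The Shapley value (Shapley, 1953) divides the worth of cooperation by averaging marginal contributions. The Owen value (Owen, 1977) does the same when the players are grouped into a priori unions, and the Banzhaf–Owen value (Owen, 1982) uses different weights. These averages have exponentially many terms, so they are often estimated by sampling.

Castro et al. (2009) and Saavedra-Nieves et al. (2018) use simple random sampling of orders for the Shapley and Owen values, respectively. For the Shapley value, Maleki et al. (2013) stratify by coalition size. Castro et al. (2017) optimize the allocation of the sample and report empirical gains of about 30% on average. Burgess and Chapman (2021) give empirical error bounds, and Wu et al. (2022) prove that their optimally allocated estimator has no more variance than sampling of orders. Size strata also appear in estimators that sample worths instead of marginal contributions (Kolpaczki et al., 2024; Liu et al., 2026).

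Saavedra-Nieves (2023) extends stratification to games with a priori unions, using two cardinalities. His experiments give mixed results. For the Banzhaf–Owen value of a voting game, the reported variance falls by only 1% to 7%. For the Owen value of an airport game, stratification does worse than simple random sampling. He suggests the many symmetric players as a cause, and concludes that the class of games is decisive.

This raises a question: *on which classes of games is stratification guaranteed to remove a fixed share of the variance, and how large is that share?* General sampling theory only says that the share is non-negative under a suitable allocation (Cochran, 1977). We know of no earlier positive bound that holds for all convex or all concave games, even without unions.

Our comparisons are made player by player, with equal numbers of marginal contributions and with each stratum sampled in proportion to its probability.

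- For convex and concave games, the guaranteed share is exactly $1/4$ for the Owen value. For the Shapley value with $n\ge2$ players, it is exactly $\frac{n+1}{3(n-1)}$. Bankruptcy games and airport games are covered.
- Other strata that are fixed independently of the game do not improve the constants $1/4$ and $1/3$, if their number is subexponential in the number of unions.
- The share can be exponentially small for the Banzhaf–Owen value of an airport game, and for the Shapley value of a weighted majority game.

The constant $1/4$ is the delicate one. Applying the result without unions once to each of the two levels gives only $1/9$.

Section 2 fixes the notation. Section 3 proves the correlation inequality and derives its consequences for the estimators. Section 4 revisits the three examples of Saavedra-Nieves (2023), and Section 5 concludes.

## 2 On coalitional values and their estimators

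Let $(N,v)$ be a TU-game with $n$ players, and let $P$ be a partition of $N$ into $m$ unions. Fix a player $i$, whose union $P_{(i)}$ has $p$ members. A *compatible coalition* for $i$ has the form $T=S\cup\bigcup_{P_l\in R}P_l$, where $R$ is a set of unions other than $P_{(i)}$ and $S\subseteq P_{(i)}\setminus\{i\}$. We write
$$x=x(R,S)=v(T\cup\{i\})-v(T).$$

A game is *convex* if marginal contributions never decrease when the coalition grows, and *concave* if they never increase. In these cases $x$ is non-decreasing or non-increasing in $(R,S)$, respectively. An *airport game* has $v(T)=\max_{j\in T}c_j$ for costs $c_j\ge0$, with $v(\emptyset)=0$. It is concave.

Let $M$ be a finite set. Take $s$ uniform on $[0,1]$ and, given $s$, include each element of $M$ in a set $X$ independently with probability $s$. We call $(s,X)$ a *mixed draw* from $M$. The size of $X$ is uniform and, given its size, $X$ is uniform and independent of $s$. This is the law of Pólya's urn started with one ball of each colour.

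Let $(s,R)$ and $(t,S)$ be independent mixed draws from $P\setminus\{P_{(i)}\}$ and $P_{(i)}\setminus\{i\}$. The *Owen value* of $i$ is $O_i=\mathbb E(x)$; see Owen and Winter (1992) for this representation. It is the *Shapley value* when $m=1$ or $m=n$. We write $\theta^2=\operatorname{Var}(x)$. Simple random sampling of $\ell$ orders compatible with $P$ averages $\ell$ independent copies of $x$, so its variance is $\theta^2/\ell$.

The stratum $C_{kh}$ consists of the pairs with $|R|=k$ and $|S|=h$. Let $E^{kh}$ and $\theta_{kh}^2$ be the mean and variance of $x$ on it. Saavedra-Nieves (2023) draws $\ell_{kh}$ elements of each stratum with replacement and averages the $mp$ sample means. The resulting estimator $\overline O_i^{st}$ is unbiased, and
$$\operatorname{Var}(\overline O_i^{st})=\frac1{m^2p^2}\sum_{k,h}\frac{\theta_{kh}^2}{\ell_{kh}}.\tag{1}$$

If $\theta^2=0$, both estimators are exact. Otherwise we define the *gain*
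$$G_i=\frac{\operatorname{Var}\,\mathbb E\big(x\,\big|\,|R|,|S|\big)}{\theta^2}.\tag{2}$$
By the law of total variance,
$$\ell_{kh}\ge\frac{\ell}{mp}\text{ for all }k,h\quad\Longrightarrow\quad\operatorname{Var}(\overline O_i^{st})\le(1-G_i)\frac{\theta^2}{\ell}.\tag{3}$$
Equality holds for the *uniform allocation* $\ell_{kh}=\ell/(mp)$. Thus $G_i$ is the share of the variance that this design removes.

The *Banzhaf–Owen value* is the mean of $x$ when all compatible coalitions are equally likely. The stratum $C_{kh}$ then has probability $W_{kh}=\binom{m-1}{k}\binom{p-1}{h}2^{2-m-p}$, and the sample means are weighted accordingly. Its gain is defined by (2) under this law. It corresponds, up to rounding, to the *proportional allocation* $\ell_{kh}=\lceil\ell W_{kh}\rceil$. For the Owen value, by contrast, it is the uniform allocation that matches the probabilities of the strata.

We will use one elementary bound several times. If $x$ is a non-constant variable with values in $\{0,1\}$ and $\pi$ is a conditional expectation of $x$, then
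$$\frac{\operatorname{Var}(\pi)}{\operatorname{Var}(x)}=\frac{\mathbb E\pi^2-(\mathbb E\pi)^2}{\mathbb E\pi-(\mathbb E\pi)^2}\le\frac{\mathbb E\pi^2}{\mathbb E\pi}=\mathbb E(\pi\mid x=1).\tag{4}$$

## 3 The guaranteed gain of stratified sampling

### 3.1 A correlation inequality for mixed draws

Let $(s,X)$ be a mixed draw from $M$. For an *increasing family* $A\subseteq2^M$, that is, one closed under taking supersets, put $\mu_A(s)=\mathbb P(X\in A\mid s)$. This function is non-decreasing and satisfies
$$\mu_A(s^c)\le\mu_A(s)^c\qquad(0<s<1,\ c\ge1).\tag{5}$$
Inequality (5) comes from reliability theory (Birnbaum et al., 1966); see Grimmett (1999, Theorem 2.38). The single-crossing argument in the next proof is also a standard device of that theory (Barlow and Proschan, 1975).

**Lemma 3.1** *Let $A$ and $B$ be increasing families with $\mathbb P(X\in A)=\alpha\le\beta=\mathbb P(X\in B)$. Then*
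$$\operatorname{Cov}\big(\mu_A(s),\mu_B(s)\big)\ge\max\left\{\frac{1-\alpha}{2-\alpha},\frac{\beta}{1+\beta}\right\}\alpha(1-\beta).$$

*Proof* The cases $\alpha=0$ and $\beta=1$ are trivial, so we exclude them. The functions $\mu_A(s)$ and $s^{1/\alpha-1}$ both have integral $\alpha$. By (5), if $\mu_A(s)\le s^{1/\alpha-1}$ at some point of $(0,1)$, the same holds at all smaller points. Hence their difference is non-positive before some $s_0$ and non-negative after it. For every non-decreasing $\psi:[0,1]\to\mathbb R$, it follows that
$$\int_0^1(\mu_A-s^{1/\alpha-1})\,\psi\,ds=\int_0^1(\mu_A-s^{1/\alpha-1})\big(\psi-\psi(s_0)\big)\,ds\ge0.$$
The same is true for $B$. Therefore
$$\int_0^1\mu_A\mu_B\,ds\ge\int_0^1s^{1/\alpha-1}\mu_B\,ds\ge\int_0^1s^{1/\alpha+1/\beta-2}\,ds=\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}.$$
Subtracting $\alpha\beta$ and using $\beta\ge\alpha$, the covariance is at least
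$$\alpha(1-\beta)\,\frac{\beta(1-\alpha)}{\alpha+\beta(1-\alpha)}\ge\alpha(1-\beta)\,\frac{1-\alpha}{2-\alpha}.$$

For the other bound, consider the increasing family $A^\circ=\{Y:M\setminus Y\notin A\}$, which has $\mu_{A^\circ}(s)=1-\mu_A(1-s)$. The pair $(B^\circ,A^\circ)$ has the same covariance, and probabilities $1-\beta\le1-\alpha$. Apply the first bound to it. □

To combine several levels, we compare each mixed draw with one explicit measure on the unit square. Define
$$\gamma(\alpha)=\alpha\sqrt{\frac{1-\alpha}{2-\alpha}}\quad(0\le\alpha\le\tfrac12),\qquad\gamma(1-\alpha)=\gamma(\alpha),\qquad\chi=-\gamma'.$$
The square root is concave and decreasing, so $\gamma$ is concave on $[0,\frac12]$. There its derivative
$$\gamma'(\alpha)=\frac{4-7\alpha+2\alpha^2}{2(1-\alpha)^{1/2}(2-\alpha)^{3/2}}$$
decreases from $1/\sqrt2$ to $2/\sqrt{27}$. Consequently $\gamma$ is concave on $[0,1]$, and
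$$|\chi|\le\frac1{\sqrt2},\qquad\int_{1-\alpha}^1\chi=\gamma(\alpha),\qquad\int_0^1\chi=0.$$
With $z=2-\alpha$, partial fractions give $4\gamma'^2=4+\frac1{z-1}-\frac1z-\frac8{z^2}-\frac4{z^3}$. Integrating over $\frac32\le z\le2$, we obtain
$$\|\chi\|^2=\frac5{36}+\frac12\ln\frac32=0.34162\ldots<\frac13+\frac1{120}.\tag{6}$$
All norms and inner products are those of $L^2$ with Lebesgue measure.

Let $\nu$ be the measure on $(0,1)^2$ given by
$$\int\Phi\,d\nu=\frac12\int_0^1\Phi(u,u)\,du+\frac12\int_0^1\!\!\int_0^1\Phi(u,u')\big(1-\chi(u)\chi(u')\big)\,du\,du'.\tag{7}$$
Both terms are non-negative measures, and $\nu$ has uniform marginals.

For $g:2^M\to\mathbb R$, let $g^*$ be the quantile function of $g(X)$. It is non-decreasing on $(0,1)$ and has the same distribution as $g(X)$. Moreover, $g\le\tilde g$ implies $g^*\le\tilde g^*$. A prime on a random set denotes a copy that is conditionally independent of it given the same mixing variable.

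**Lemma 3.2** *If $g,\tilde g:2^M\to\mathbb R$ are non-decreasing, then*
$$\mathbb E\big(g(X)\tilde g(X')\big)\ge\int g^*(u)\,\tilde g^*(u')\,d\nu(u,u').$$

*Proof* Write $g$ as a constant plus a positive combination of the indicators of its upper level sets, which are increasing families. Then $g^*$ is obtained by replacing each level set of probability $\alpha$ with the interval $(1-\alpha,1)$. Do the same for $\tilde g$. Since $\nu$ has uniform marginals, the terms involving constants agree on both sides.

It therefore suffices to treat the indicators of increasing families $A,B$ of probabilities $\alpha\le\beta$. By (7), the claim for them reads
$$2\operatorname{Cov}(\mu_A,\mu_B)\ge\alpha(1-\beta)-\gamma(\alpha)\gamma(\beta).$$
Both this right-hand side and the bound in Lemma 3.1 are invariant under $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$. So we may compare them assuming $\alpha\le\frac12$. Concavity and $\gamma(1)=0$ give $\gamma(\beta)\ge\gamma(\alpha)\frac{1-\beta}{1-\alpha}$. Hence
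$$\alpha(1-\beta)-\gamma(\alpha)\gamma(\beta)\le\alpha(1-\beta)-\frac{\alpha^2(1-\beta)}{2-\alpha}=2\,\frac{1-\alpha}{2-\alpha}\,\alpha(1-\beta),$$
and Lemma 3.1 applies. □

The next lemma is the core of the two-level case. The product of the two diagonal parts of $\nu$ contributes exactly the required quarter. We must show that the remaining terms, which have both signs, have a non-negative sum.

**Lemma 3.3** *Let $F:(0,1)^2\to\mathbb R$ be bounded and non-decreasing in each variable, with integral zero. Then*
$$\iint F(u_1,u_2)F(u_1',u_2')\,d\nu(u_1,u_1')\,d\nu(u_2,u_2')\ge\tfrac14\|F\|^2.$$

*Proof* For a bounded function $\psi$, put
$$F_1^\psi(u)=\int_0^1F(u,u')\psi(u')\,du',\qquad F_2^\psi(u)=\int_0^1F(u',u)\psi(u')\,du',$$
and write $F_j$ when $\psi=1$. Expanding (7) twice, four times the left-hand side equals $\|F\|^2+Q$, where
$$Q=\sum_{j=1}^2\Big(\|F_j\|^2-\langle F_j,\chi\rangle^2-\|F_j^\chi\|^2\Big)+\langle F,\chi\otimes\chi\rangle^2.\tag{8}$$
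We prove that $Q\ge0$.

*Step 1: a decomposition of $\chi$.* Let $\sigma$ equal $-1$ on $(0,\frac12)$ and $1$ on $(\frac12,1)$. For a function $g$ on $(0,1)$, let $g^\perp$ be $g$ minus its average on each half. Then
$$\|g\|^2=\langle g,1\rangle^2+\langle g,\sigma\rangle^2+\|g^\perp\|^2.$$
Write $\chi=a\sigma+\rho$, where $a=2\gamma(\frac12)=1/\sqrt3$ and $\rho=\chi^\perp$. Since $0\le\sigma\chi\le2a$, we have $|\rho|\le a$. By (6), the number $\eta=\|\rho\|$ satisfies $\eta^2<1/120$.

*Step 2: the use of monotonicity.* Put $\lambda_j=\langle F_j,\sigma\rangle\ge0$ and $e_j=\|F_j^\perp\|$. If $|\psi|\le c$, the monotonicity of $F$ gives
$$|F_j^\psi(u)-F_j^\psi(u')|\le c\,\big(F_j(u)-F_j(u')\big)\qquad(u\ge u').$$
Average this over $u$ in the upper half and $u'$ in the lower half. Also, square it and integrate over pairs in the same half, noting that the integral of $(g(u)-g(u'))^2$ over those pairs is $\|g^\perp\|^2$. This yields
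$$|\langle F_j^\psi,\sigma\rangle|\le c\lambda_j,\qquad\|(F_j^\psi)^\perp\|\le ce_j.\tag{9}$$
Define $y=\langle F,\sigma\otimes\sigma\rangle$, $z_j=\langle F_j^\sigma,\rho\rangle$ and $\omega=\langle F,\rho\otimes\rho\rangle$. For either $j$, we have $y=\langle F_j^\sigma,\sigma\rangle$ and $\omega=\langle F_j^\rho,\rho\rangle$. Since $\rho=\rho^\perp$, (9) and the Cauchy–Schwarz inequality give
$$|y|\le\lambda_j,\qquad|z_j|\le\eta e_j,\qquad|\omega|\le a\eta e_j\qquad(j=1,2).\tag{10}$$

*Step 3: the terms of $Q$.* First,
$$\|F_j\|^2=\lambda_j^2+e_j^2,\qquad|\langle F_j,\chi\rangle|\le a\lambda_j+\eta e_j.$$
Next, let $j'$ be the index other than $j$. Then $\langle F_{j'}^\chi,1\rangle=\langle F_j,\chi\rangle$ and $\langle F_{j'}^\chi,\sigma\rangle=ay+z_j$. By (9) with $c=1/\sqrt2$,
$$\|F_{j'}^\chi\|^2\le\langle F_j,\chi\rangle^2+(ay+z_j)^2+\tfrac12e_{j'}^2.$$
Finally,
$$\langle F,\chi\otimes\chi\rangle^2=\Big(\frac y3+a(z_1+z_2)+\omega\Big)^2\ge\frac{y^2}9+\frac{2y}3\big(a(z_1+z_2)+\omega\big).$$
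Substituting in (8), we obtain $Q\ge Q_1+Q_2$, where
$$\begin{aligned}
Q_j&=\lambda_j^2+\tfrac12e_j^2-2(a\lambda_j+\eta e_j)^2-(ay+z_j)^2+\tfrac1{18}y^2+\tfrac23ayz_j+\tfrac13y\omega\\
&=\tfrac13\lambda_j^2-\tfrac5{18}y^2+\big(\tfrac12-2\eta^2\big)e_j^2-z_j^2-4a\eta\lambda_je_j-\tfrac43ayz_j+\tfrac13y\omega\\
&\ge\tfrac1{18}\lambda_j^2-\tfrac{17}3a\eta\,\lambda_je_j+\big(\tfrac12-3\eta^2\big)e_j^2.
\end{aligned}$$
The last step uses (10). This quadratic form is non-negative, because
$$\Big(\frac{17}3a\eta\Big)^2<\frac{289}{3240}<\frac{19}{180}<\frac4{18}\Big(\frac12-3\eta^2\Big).\qquad\square$$

**Theorem 3.4** *Let $(s_1,X_1),\dots,(s_d,X_d)$ be independent mixed draws from finite sets. If the real function $f=f(X_1,\dots,X_d)$ is non-decreasing in each argument, then*
$$\operatorname{Var}\,\mathbb E(f\mid s_1,\dots,s_d)\ge\kappa_d\operatorname{Var}(f),\qquad\kappa_1=\tfrac13,\quad\kappa_d=2^{-d}\ \ (d\ge2).$$
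*For each $d$, no larger constant is valid for all finite sets.*

*Proof* We may assume $\mathbb Ef=0$.

Let $d=1$. Up to a constant, $f$ is a positive combination of indicators of nested increasing families. Two of these indicators, with means $\alpha\le\beta$, have covariance $\alpha(1-\beta)$. The maximum in Lemma 3.1 is at least $1/3$, since $\alpha\le\frac12$ or $\beta\ge\frac12$. Summing over all pairs proves the claim.

Let $d=2$. The left-hand side equals $\mathbb E\big(f(X_1,X_2)f(X_1',X_2')\big)$. For each fixed $Y$, let $\hat f(\cdot,Y)$ be the quantile function of $f(X_1,Y)$. This function is still non-decreasing in $Y$. For each fixed $u_1$, let $F(u_1,\cdot)$ be the quantile function of $\hat f(u_1,X_2)$. Then $F$ is non-decreasing in both variables and has the same distribution as $f$. Apply Lemma 3.2 first conditionally on $(X_2,X_2')$, and then for each fixed $(u_1,u_1')$. Since $\nu$ is non-negative,
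$$\begin{aligned}
\mathbb E\big(f(X_1,X_2)f(X_1',X_2')\big)&\ge\int\mathbb E\big(\hat f(u_1,X_2)\hat f(u_1',X_2')\big)\,d\nu\\
&\ge\iint F(u_1,u_2)F(u_1',u_2')\,d\nu\,d\nu.
\end{aligned}$$
By Lemma 3.3, this is at least $\frac14\operatorname{Var}(f)$.

For $d\ge3$ we use induction. Put $Y=(X_1,\dots,X_{d-1})$. For fixed $Y$, let $\hat f(Y,\cdot)$ be the quantile function of $f(Y,X_d)$. Put $g(u)=\mathbb E\hat f(Y,u)$, so that $\int g=0$. Let $C(u,u')$ be the covariance of the conditional means of $\hat f(Y,u)$ and $\hat f(Y,u')$ given $s_1,\dots,s_{d-1}$. These means are non-decreasing functions of independent variables, so $C\ge0$ by Harris's inequality. Lemma 3.2, the induction hypothesis and $\|\chi\|^2\le\frac12$ give
$$\begin{aligned}
\operatorname{Var}\,\mathbb E(f\mid s_1,\dots,s_d)&\ge\int\big(C(u,u')+g(u)g(u')\big)\,d\nu\\
&\ge\frac12\int_0^1C(u,u)\,du+\frac12\big(\|g\|^2-\langle g,\chi\rangle^2\big)\\
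&\ge2^{-d}\int_0^1\operatorname{Var}\hat f(Y,u)\,du+\frac14\|g\|^2\ \ge\ 2^{-d}\operatorname{Var}(f).
\end{aligned}$$

For sharpness, take sets of $b$ elements, and let $f$ indicate that all elements are drawn. Its conditional mean is $(s_1\cdots s_d)^b$. By (4), the ratio of the variances is at most $\big(\frac{b+1}{2b+1}\big)^d$, which tends to $2^{-d}$. For $d=b=1$ the ratio is $1/3$. □

### 3.2 The gain for the Owen value

We now pass from the mixing variables to the cardinalities.

**Theorem 3.5** *Let $(N,v,P)$ be a convex or concave game with a priori unions, and let $i$ be a player with $\theta^2>0$. Put $r=\max\{m,p\}$. Then*
$$G_i\ge\frac14\cdot\frac{r+1}{r-1}.$$
*If $m=1$ or $p=1$, and in particular for the Shapley value with $r=n$, then*
$$G_i\ge\frac13\cdot\frac{r+1}{r-1}.$$
*The second bound is attained by an airport game for every $r\ge2$.*

*Proof* Apply Theorem 3.4 to $x$ or $-x$. It gives $\operatorname{Var}\,\mathbb E(x\mid s,t)\ge\theta^2/4$, and the lower bound is $\theta^2/3$ when $m=1$ or $p=1$. It remains to prove that
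$$\operatorname{Var}\,\mathbb E(x\mid s,t)\le\frac{r-1}{r+1}\operatorname{Var}\,\mathbb E\big(x\,\big|\,|R|,|S|\big).\tag{11}$$

We recall the classical beta-binomial eigenvalue calculation (see Diaconis et al., 2008). Put $K=|R|$, and consider the self-adjoint operator
$$D_mg(k)=\mathbb E\big(\mathbb E(g(K)\mid s)\,\big|\,K=k\big)$$
on functions on $\{0,\dots,m-1\}$. Given $K=k$, the variable $s$ has law $\mathrm{Beta}(k+1,m-k)$. So $D_m$ sends $k(k-1)\cdots(k-j+1)$ to
$$(k+1)\cdots(k+j)\prod_{l=1}^j\frac{m-l}{m+l}.$$
Thus $D_m$ is triangular on polynomials, with eigenvalues $\prod_{l=1}^j\frac{m-l}{m+l}$ for $0\le j<m$. On the functions orthogonal to the constants, all eigenvalues of $D_m\otimes D_p$ are therefore at most $\frac{r-1}{r+1}$.

Take $g(k,h)=E^{kh}-O_i$. Given the two cardinalities, $(R,S)$ is independent of $(s,t)$. Hence the left-hand side of (11) is the quadratic form of $D_m\otimes D_p$ at $g$, which proves (11).

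For equality, give cost $1$ to $i$ and to one other player, and cost $0$ to the rest. Then $\theta^2=\frac14$. The stratum means are $1-\frac k{r-1}$ for $0\le k<r$, and their variance is $\frac{r+1}{12(r-1)}$. □

The proof only uses the monotonicity of $x$. It also covers the case in which $x$ increases in $R$ and decreases in $S$, as when unions are complements and partners are substitutes. One replaces $S$ by its complement and $t$ by $1-t$.

#### 3.2.1 Optimality of the constants and of the strata

Fix $N$, $P$ and $i$, and consider any partition of the compatible coalitions into $L$ strata. Let $Z$ be the stratum containing $(R,S)$. Sampling each stratum from its conditional law, in proportion to its probability, removes the share $G_i(Z)=\operatorname{Var}\,\mathbb E(x\mid Z)/\theta^2$.

**Theorem 3.6** *Let $b\ge1$ be an integer with $J=\lfloor(\min\{m,p\}-1)/b\rfloor\ge1$. For every partition into $L$ strata, there is an airport game with $\theta^2>0$ and*
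$$G_i(Z)\le\Big(\frac{b+1}{2b+1}\Big)^2+\frac{2(b+1)^2\ln L}{3J}.$$
*For the Shapley value with $n\ge2$ players and any partition into $L$ strata, there is one with $G_i(Z)\le\frac13+\frac{2\ln L}{n-1}$.*

*Proof* Choose $J$ disjoint blocks, each made of $b$ unions other than $P_{(i)}$ and $b$ partners of $i$. In the $j$th game, player $i$ and the players in block $j$ have cost $1$, and all others have cost $0$. The marginal contribution $x_j$ indicates that the coalition avoids block $j$. Given $(s,t)$, the variables $x_1,\dots,x_J$ are independent, with mean $\pi=(1-s)^b(1-t)^b$.

By this independence, the conditional mutual informations satisfy
$$\sum_jI(x_j;Z\mid s,t)\le I(x_1,\dots,x_J;Z\mid s,t)\le\ln L.$$
Choose $j$ whose term is at most $(\ln L)/J$. Pinsker's inequality gives
$$\begin{aligned}
\operatorname{Var}\,\mathbb E(x_j\mid Z)&\le\operatorname{Var}\,\mathbb E(x_j\mid Z,s,t)\\
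&=\operatorname{Var}(\pi)+\mathbb E\big(\mathbb E(x_j\mid Z,s,t)-\pi\big)^2\le\operatorname{Var}(\pi)+\frac{\ln L}{2J}.
\end{aligned}$$
Here $\mathbb E\pi=(b+1)^{-2}$, $\mathbb E\pi^2=(2b+1)^{-2}$ and $\theta^2\ge\frac34(b+1)^{-2}$. Divide by $\theta^2$ and apply (4).

For the Shapley value, use $n-1$ blocks of one player each. Then $\operatorname{Var}(\pi)=\frac1{12}$ and $\theta^2=\frac14$. □

Let $m=p\to\infty$ with $\ln L=o(m)$, and then let $b\to\infty$. The first bound tends to $1/4$. This applies to the $L=mp$ cardinality strata, so the infimum of $G_i$ over convex and concave games is exactly $1/4$. It also shows that no other game-independent strata with $\ln L=o(m)$ guarantee more. The second bound gives the same conclusion for $1/3$.

#### 3.2.2 Error analysis

Let $w=|v(N)-v(N\setminus\{i\})-v(\{i\})|$. For a convex or concave game, this is the range of $x$.

**Proposition 3.7** *Let the game be convex or concave, and suppose that $\ell_{kh}\ge\ell/(mp)$ for all $k,h$. For $\varepsilon>0$ and $\delta\in(0,1]$,*
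$$\ell\ge\Big(\frac{3w^2}{8\varepsilon^2}+\frac{2w}{3\varepsilon}\Big)\ln\frac2\delta\quad\text{implies}\quad\mathbb P\big(|\overline O_i^{st}-O_i|\ge\varepsilon\big)\le\delta.$$
*For the Shapley value, $3/8$ can be replaced by $1/3$.*

*Proof* Assume $w>0$, as otherwise there is no error. The error is a sum of independent centred variables, each bounded in absolute value by $w/\ell$. Since $\theta^2\le w^2/4$, Theorem 3.5 and (3) bound its variance by $V=3w^2/(16\ell)$. For the Shapley value we can take $V=w^2/(6\ell)$. Bernstein's inequality bounds the probability by
$$2\exp\left(-\frac{\varepsilon^2}{2V+2w\varepsilon/(3\ell)}\right)\le\delta.\qquad\square$$

With the same range, Hoeffding's inequality requires $\ell\ge\frac{w^2}{2\varepsilon^2}\ln\frac2\delta$. Proposition 3.7 requires less whenever $\varepsilon<3w/16$.

### 3.3 The gain for the Banzhaf–Owen value

Concavity gives no comparable guarantee for this value.

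**Proposition 3.8** *For $m=2b+1\ge3$ and any $p$, there is an airport game in which the gain for the Banzhaf–Owen value of $i$ is at most $(3/4)^b$.*

*Proof* Give cost $1$ to $i$ and to the members of $b$ other unions, and cost $0$ to the rest. Then $E^{kh}=\binom bk/\binom{2b}k\le2^{-k}$. Given $x=1$, the size $|R|$ is binomial with parameters $b$ and $\frac12$. By (4), the gain is at most $\mathbb E(2^{-|R|}\mid x=1)=(3/4)^b$. □

The procedure of Saavedra-Nieves (2023) estimates both values from one sample. The quarter saved on the Owen value can be spent on the other value.

**Proposition 3.9** *Let the game be convex or concave, and take*
$$\ell_{kh}=\Big\lceil\frac{3\ell}{4mp}+\frac{\ell\,W_{kh}}4\Big\rceil,$$
*which uses at most $\ell+mp$ draws. The Owen estimator has no more variance than simple random sampling with $\ell$ draws. At the same time, the Banzhaf–Owen estimator has at most four times the variance of its own simple random sampling estimator with $\ell$ draws.*

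*Proof* The first claim follows from Theorem 3.5 and (3), with $3\ell/4$ in place of $\ell$. The second variance is
$$\sum_{k,h}\frac{W_{kh}^2\theta_{kh}^2}{\ell_{kh}}\le\frac4\ell\sum_{k,h}W_{kh}\theta_{kh}^2.$$
The last sum is at most the variance of $x$ under the uniform law. □

## 4 Analysis of three examples

We return to the examples of Saavedra-Nieves (2023). The figures below come from his tables and from the preceding formulas. No new simulation is involved.

### 4.1 Weighted majority games

In the International Monetary Fund game, his Table 5 gives gains of about 1%, 4% and 7% for the Banzhaf–Owen value of Austria. Voting games have no positive guarantee even for the Shapley value.

Take $n=2b+1\ge3$ players. Give weight $1$ to $i$ and weights $1,2,4,\dots,2^{2b-1}$ to the others, and set the quota at $2^b$. Player $i$ is decisive exactly for the coalitions of weight $2^b-1$. There is only one, and it has $b$ members. By (4),
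$$G_i\le\binom{2b}{b}^{-1}.$$
So the hypothesis of Theorem 3.5 cannot be replaced by monotonicity of $v$.

### 4.2 Bankruptcy games

A bankruptcy game with estate $E$ and claims $c_j$ has $v(T)=\max\{0,E-\sum_{j\notin T}c_j\}$. It is convex, and $w\le c_i$. Uniform allocation therefore removes at least a quarter of the variance for each of the 82 councils in the milk-quota example, whatever their claims and counties. For $\ell=10^5$ and $\delta=0.05$, Proposition 3.7 gives the error bound $0.00374\,c_i$. Hoeffding's inequality with range $c_i$ gives $0.00430\,c_i$.

### 4.3 Airport games

Airport games with many symmetric players, both inside and outside $P_{(i)}$, are the extremal games in Theorem 3.6. To that extent they are unfavourable, as Saavedra-Nieves suspected. By Theorem 3.5, however, they cannot cause a loss under uniform allocation.

The proportional allocation can cause one. Take $m\ge3$ singleton unions, the game attaining equality in Theorem 3.5, and $\ell=\lfloor2^{m-1}/(m-1)\rfloor$. The stratum $k=1$ receives one draw, so (1) gives
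$$\operatorname{Var}(\overline O_i^{st})\ge\frac{m-2}{m^2(m-1)^2}.$$
Simple random sampling has the exponentially smaller variance $1/(4\ell)$. This also shows that Proposition 3.2 of Saavedra-Nieves (2023) does not hold for the proportional allocation, since its tail bound would imply a variance of at most $1/\ell$.

Now consider a B-727 movement of Iberia in his Lavacolla example. Here $m=23$, $p=890$, $O_i\approx9.070$ and $\ell=10^8$. The allocation is not stated for this experiment. It cannot have been uniform, however: his error bound would then be below $790$, whereas his Table 11 reports about $48{,}720$.

Under the proportional allocation used in his voting experiments, each stratum $C_{k0}$ receives one draw. On that stratum, $x=0$ if the airline Viasa is present, which has probability $k/22$. Otherwise $x\ge44{,}850-39{,}494=5356$. Hence
$$\operatorname{Var}(\overline O_i^{st})\ge\frac{5356^2}{(23\cdot890)^2}\sum_{k=0}^{22}\frac k{22}\Big(1-\frac k{22}\Big)>0.25.$$
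On the other hand, $0\le x\le44{,}850$ gives $\theta^2\le44{,}850\,O_i$. We obtain the following comparison.

| Design with $\ell=10^8$ | Variance |
|---|---|
| Stratified, proportional allocation | more than $0.25$ |
| Simple random sampling | $\theta^2/\ell<0.0041$ |
| Stratified, uniform allocation | less than $\frac34\,\theta^2/\ell<0.0031$ |

Changing the allocation alone divides the variance by more than 80.

## 5 Concluding remarks

For convex and concave games, stratification by cardinalities with uniform allocation has a sharp guarantee that does not depend on the size of the game. It is one third of the variance without unions, and one quarter with them.

The argument extends to nested systems of unions (Winter, 1989). With $d-1$ nested partitions, the predecessors of a player are determined by $d$ independent mixed draws. For $d\ge2$, Theorem 3.4 and Jensen's inequality show that stratifying by their $d$ cardinalities removes at least the share $2^{-d}$ in convex and concave games.

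Our comparisons count marginal contributions per player. When all players are estimated, sampling of orders shares evaluations of $v$ among them. This advantage can be kept by sorting each player's observations into strata afterwards. Given that all counts are positive, the conditional variance is (1), and $\ell_{kh}/\ell\to1/(mp)$. For a fixed game, the same gain is then obtained asymptotically without further evaluations.

We have not determined the exact minimum of $G_i$ for given $m,p\ge2$. Nor have we determined the sharp guarantee for game-dependent allocations or dependent draws, which Theorem 3.6 does not cover.
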